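# A short proof of the asymptotic equivalence of semi-supervised and supervised MODL discretization

Claude

*Autonomous unpublished manuscript*

**Abstract** The semi-supervised MODL method discretizes a continuous variable from labeled and unlabeled examples. The main theorem of Bondu, Boullé and Lemaire states that, at the best model, its log-likelihood agrees with the supervised one up to a logarithmic error. Their proof computes the optimal class counts, and this computation is carried out for two classes only. This article gives a shorter proof, in which these counts are never determined. The multinomial theorem places the semi-supervised cost between the supervised cost and the entropy of the labeled examples, and these two quantities are close. The resulting bound is explicit, holds for any number of classes, and is independent of the number of unlabeled examples.

**Keywords** Semi-supervised · Discretization · MODL · Entropy

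## 1 Introduction

A discretization method cuts the range of a numerical variable into intervals that are informative about a class label. The MODL method of Boullé [3] selects the intervals with the highest posterior probability. Bondu, Boullé and Lemaire [2] extended it to partially labeled data, by letting the model specify the class counts of all the examples. Their main result [2, Theorem 1] is that this extension leaves the likelihood asymptotically unchanged.

The difficulty is that the class counts of the best model solve an integer optimization problem. The original proof seeks the solution of this problem, although the theorem concerns only its optimal value. This article bounds the value directly, using the fact that a maximum is at least as large as an average.

Section 2 reviews earlier work and recalls the theorem. Section 3 contains the whole of the new proof. The next two sections are complements on which the proof does not depend: Sect. 4 shows that the conditions made explicit here are also needed in the original statement, and Sect. 5 draws the consequences for the interval bounds. Section 6 concludes.

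## 2 Related works

This section first credits the classical ideas used below. It then summarizes the two MODL methods and the theorem that relates them.

### 2.1 Urn models and code lengths

The semi-supervised likelihood is the probability of a sequence of draws from an urn, without replacement. Four lines of work are relevant:

- The **method of types** compares multinomial coefficients with entropies [5, Sect. 11.1]. Lemma 2 is a variant of this standard estimate.
- **Finite exchangeability** represents independent draws as a mixture of urn draws; see Diaconis and Freedman [6], or [8, Eq. (16)]. This is the idea behind the averaging in Lemma 1. For fully labeled data, that lemma reduces to the known inequality between canonical and microcanonical likelihoods [7, Eq. (27)]; see also [4].
- **Maximum likelihood estimation** of the composition of an urn is studied in [9]. The optimality inequalities of Sect. 4.3 are those of Jefferson's apportionment method [1].
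- The **finite rule of succession** of Prevost, L'Huilier and Broad says that, under a uniform prior, predictions do not depend on the size of the urn [10]. Section 5.1 applies this fact.

The contribution of this article is the use of these ideas to remove the optimization step from the proof in [2].

### 2.2 Summary of the two MODL discretization methods

Logarithms are natural, $0^0=1$, and there are $J\ge2$ classes. For a vector $a=(a_1,\dots,a_J)$ of non-negative integers, called a *count vector*, let $|a|=\sum_j a_j$ and

$$W(a)=\frac{|a|!}{a_1!\cdots a_J!},\qquad E(a)=\sum_{j:\,a_j>0}a_j\log\frac{|a|}{a_j}.$$

Thus $W(a)$ is the number of words in which each letter $j$ occurs $a_j$ times. The quantity $E(a)$ is $|a|$ times the empirical entropy, so $E(a)\le|a|\log J$. For a probability vector $p$, write $p^a=\prod_jp_j^{a_j}$.

The data set $D=L\cup U$ has $N$ examples, of which $N^l$ are labeled and $N^u$ are unlabeled. A model $M$ consists of $I$ intervals, of sizes $N_i$, and of class counts $N_{ij}$ with $\sum_jN_{ij}=N_i$. Its prior probability is [2, Eq. (8)]

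$$P(M)=\left[N\binom{N+I-1}{I-1}\prod_{i=1}^I\binom{N_i+J-1}{J-1}\right]^{-1}.\tag{1}$$

Let $l_i$ be the count vector of the labels observed in interval $i$, and write $(N_{ij})_j=l_i+u_i$. Models in which some $u_i$ has a negative entry have likelihood zero and are ignored. The semi-supervised and supervised likelihoods are [2, Eqs. (15) and (2)]

$$P(D|M)=\prod_{i=1}^I\frac{W(u_i)}{W(l_i+u_i)},\qquad P(D|M)^*=\prod_{i=1}^I\frac1{W(l_i)}.\tag{2}$$

The entropies given the model are defined by

$$N^lH_M(L)=\sum_iE(l_i),\quad N^uH_M(U)=\sum_iE(u_i),\quad NH_M(D)=\sum_iE(l_i+u_i).$$

We use the abbreviations

$$C=-\log P(D|M),\qquad C^*=-\log P(D|M)^*,\qquad \Delta=C-C^*,\qquad K=I(J-1).$$

Call a model *fitted* if its class counts maximize $P(D|M)$ for its intervals. Equivalently, each $u_i$ maximizes its own factor in (2), with $|u_i|$ fixed. The best model $M_{map}$ maximizes $P(M)P(D|M)$. It is fitted, because (1) does not involve the class counts.

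### 2.3 The equivalence theorem and its original proof

Theorem 1 of [2] asserts, in its Eqs. (34)–(39), that for $M=M_{map}$ and $N\to\infty$,

$$C=NH_M(D)-N^uH_M(U)+\mathcal O(\log N)=N^lH_M(L)+\mathcal O(\log N),\tag{3}$$

$$\Delta=\mathcal O(\log N),\tag{4}$$

$$\Delta/C\to0.\tag{5}$$

Two conditions are implicit there. The numbers $I$ and $J$ are absorbed into the constants, and the denominator of (5) is taken to outgrow $\log N$.

The only earlier proof known to us is that of [2], which has three steps:

1. Stirling's formula gives the first equality in (3).
2. A finite-difference computation gives the optimal $N_{ij}$ for two classes. The formula proposed for more classes is supported by experiments.
3. These rounded counts are treated as exactly proportional to the observed ones, which makes the three entropies equal.

Completing this route requires an analysis of the optimum for general $J$ and an estimate of the effect of rounding on the entropies. The proof below needs neither.

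## 3 A new proof of the equivalence

This section proves two lemmas and deduces the theorem. The first lemma replaces steps 2 and 3 above.

### 3.1 Likelihood

**Lemma 1** *Let $a$ be a count vector, let $t\ge0$ be an integer, and let $q=\max_{|u|=t}W(u)/W(a+u)$, the maximum being over count vectors. Then*

$$e^{-E(a)}\le q\le 1/W(a).$$

*Proof* Concatenating words shows that $W(a)W(u)\le W(a+u)$, which is the upper bound. For any probability vector $p$, the multinomial theorem, used at both ends, gives

$$p^a=\sum_{|u|=t}W(u)\,p^{a+u}\le q\sum_{|u|=t}W(a+u)\,p^{a+u}\le q.\tag{6}$$

Take $p=a/|a|$, or any $p$ if $a=0$. Then $p^a=e^{-E(a)}$. □

### 3.2 Entropy

The two bounds in Lemma 1 do not involve the unlabeled examples. It remains to check that they are close.

**Lemma 2** *Let $b_1,\dots,b_I$ be count vectors and let $S=\sum_iE(b_i)$. Then*

$$0\le S-\sum_i\log W(b_i)\le K\log(1+4S/K).$$

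*Proof* The first inequality follows from Lemma 1. Let $\varphi(n)=n!\,e^n/n^n$. We have $\varphi(0)=1$, $\varphi(1)=e$ and, for $n\ge1$,

$$\varphi(n+1)/\varphi(n)=e\,(1+1/n)^{-n}\in[1,\,1+1/n].$$

Hence $\varphi$ is non-decreasing and $\varphi(n)\le1+en$. By the definitions,

$$e^{E(a)}/W(a)=\varphi(a_1)\cdots\varphi(a_J)/\varphi(|a|),$$

and the denominator is at least as large as any one factor of the numerator.

Delete one largest entry from each $b_i$, and call the remaining entries $x_1,\dots,x_K$. Each $x_r$ is at most half the total of its vector, so it contributes at least $x_r\log2$ to $S$. Since $e/\log2<4$, we get $\sum_r ex_r\le4S$. The inequality of arithmetic and geometric means now gives

$$\prod_{i=1}^I\frac{e^{E(b_i)}}{W(b_i)}\le\prod_{r=1}^K(1+ex_r)\le(1+4S/K)^K.\qquad\square$$

### 3.3 Asymptotic equivalence

**Theorem 1** *Let $M$ be $M_{map}$, or any other fitted model, and let $S=N^lH_M(L)$. Then*

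$$S-K\log(1+4S/K)\;\le\;C^*\;\le\;C\;\le\;S.\tag{7}$$

*In particular:*

- *$0\le\Delta\le K\log(1+4N^l)$, and each of the two entropy expressions in (3) is within $K\log(1+4N)$ of $C$. Thus (3) and (4) hold for bounded $I$ and $J$.*
- *The limit (5) holds whenever $C/K\to\infty$. For bounded $I$ and $J$, it suffices that $C\to\infty$.*

*Proof* Lemma 1, applied in each interval with $a=l_i$ and $t=|u_i|$, gives $C^*\le C\le S$. Lemma 2 with $b_i=l_i$ completes (7).

Since $S\le N^l\log J\le N^lK$, the two ends of (7) differ by at most $K\log(1+4N^l)$. This bounds both $\Delta$ and $S-C$. In the same way, the error in Lemma 2 lies between $0$ and $K\log(1+4N)$ for $b_i=l_i+u_i$ and for $b_i=u_i$. Subtracting these two estimates gives the first equality in (3).

Finally, when $C>0$, (7) gives

$$0\le\frac\Delta C\le1-\frac{C^*}{S}\le\frac{\log(1+4S/K)}{S/K}.$$

The right side tends to zero when $C/K\to\infty$, because $S\ge C$. □

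## 4 Comparison: Theorem 1 versus the original statement

This section checks that the shorter proof loses no strength:

- for bounded $I$ and $J$, Theorem 1 gives (5) in every non-trivial case in which it is true;
- without a condition on $I$, the original conclusions can fail;
- the proportionality of class counts used in [2] holds up to a bounded rounding error.

### 4.1 Bounded likelihood cost

By (2), $\Delta=\sum_i\Delta_i$, where

$$\Delta_i=\log\frac{W(l_i+u_i)}{W(l_i)W(u_i)}\ge0.$$

Call an interval *mixed* if its labeled examples belong to at least two classes. In a fitted model, an unmixed interval has $\Delta_i=0$, since both bounds of Lemma 1 equal 1. An interval with $u_i=0$ also has $\Delta_i=0$.

Consider a mixed interval with $a=l_i$, $n=|a|$ and $u=u_i\ne0$. Let $\delta_j$ be the $j$-th unit vector. Since $a_j\le n-1$, we have $W(a+\delta_j)\ge(1+1/n)W(a)$. Classifying words by the counts of their first $n+1$ letters gives

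$$W(a+u)\ge\sum_{j:\,u_j>0}W(a+\delta_j)W(u-\delta_j)\ge(1+1/n)\,W(a)W(u).$$

Therefore

$$\Delta_i\ge\log(1+1/n).\tag{8}$$

A mixed interval also satisfies $n\le W(a)\le e^{C^*}\le e^C$. So a fitted model has either $\Delta=0$ or $\Delta\ge\log(1+e^{-C})$. Together with Theorem 1, this proves the following: *for bounded $I$ and $J$, along any sequence of data sets with $\Delta\neq0$, the limit (5) holds if and only if $C\to\infty$.*

*Illustration:* Take $J=2$, one labeled example of each class, and $N\ge4$. Consider the criterion $-\log P(M)+C$ without its constant term $\log N$. It is at most $\log(N+1)+\log4$ for the fitted model with one interval, and at least $2\log(N+1)$ when $I\ge2$. Hence $M_{map}$ has one interval, and

$$P(D|M_{map})=\frac{\lfloor N/2\rfloor\lceil N/2\rceil}{N(N-1)}\to\frac14,\qquad P(D|M_{map})^*=\frac12.$$

Here $\Delta/C\to1/2$, so $N\to\infty$ alone does not imply (5).

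### 4.2 Unbounded number of intervals

Take $J=2$ and distinct input values. Let the labels, in increasing order of the input, form the word $\big((112)^k(122)^k\big)^T$. Put one unlabeled example after each labeled one, so that $N=2N^l=12kT$.

Cut the data into the $2T$ blocks $(112)^k$ and $(122)^k$, and fit the class counts. This model has $-\log P(M)=\mathcal O(T\log k)$, uniformly for $T\ge1$ and $k\ge2$. By (7),

$$C\le\left(\log3-\tfrac23\log2\right)N^l<0.64\,N^l.$$

We can therefore fix $k$ so that the criterion of $M_{map}$ is at most $0.65\,N^l$ for every $T$.

This criterion is at least $\sum_ic_i$, where $c_i=\log(N_i+1)+\log W(l_i)$. An interval with $n$ labeled examples satisfies $c_i\ge0.68\,n$ in each of two cases:

- It is unmixed. Then $n\le2$ and $N_i\ge\max(0,2n-1)$, so $c_i\ge n\log2$.
- It has $n>R$, for a large enough $R$ depending only on $k$. Indeed, its two label counts differ by at most $k+1$, so Lemma 2 shows that $n^{-1}\log W(l_i)\to\log2$ uniformly as $n\to\infty$.

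Hence at least $3N^l/68$ labeled examples lie in mixed intervals of $M_{map}$ with $n\le R$. Each of these intervals contains an unlabeled example, so (8) gives

$$\Delta\ge\frac{3N^l}{68R}\log\left(1+\frac1R\right).$$

Thus $\Delta$ grows linearly with $N$, while $C\le N^l\log2$. Both (4) and (5) fail, so some condition on $I$ is necessary.

### 4.3 Class proportions

The statement in [2] opens by saying that the labeled and unlabeled examples have the same class proportions, and hence the same entropy. This can only be approximate, as an interval with $l_i=(1,1)$ and $|u_i|=1$ shows. Section 3 does not use the claim, but its approximate form has a short proof for every $J$.

In an interval of a fitted model, let $a=l_i\ne0$, $p=a/|a|$, $u=u_i$ and $t=|u|$. Moving one unit of $u$ from class $j$ to another class $m$ multiplies the likelihood by

$$\frac{u_j}{a_j+u_j}\cdot\frac{a_m+u_m+1}{u_m+1},$$

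which is at most 1 by optimality. Hence $u_ja_m\le a_j(u_m+1)$. This also holds trivially when $u_j=0$ or $m=j$. Summing over $m$ gives $u_j\le(t+J)p_j$, and summing over $j$ gives $u_m\ge tp_m-1$. Therefore

$$|N_{ij}-N_ip_j|=|u_j-tp_j|\le J.$$

## 5 Consequences for the interval bounds

This section connects Theorem 1 with its interpretation in [2]: the semi-supervised method amounts to the supervised one, followed by an adjustment of the bounds.

### 5.1 Bounds in an unlabeled area

It is observed experimentally in [2, Sect. 5.1.3] that, after summing over the class counts, all positions of a bound between two consecutive labeled examples are equally probable. This follows from the equality in (6).

By Dirichlet's integral, the mean of $p^b$ under the uniform distribution on probability vectors is $\big[\binom{|b|+J-1}{J-1}W(b)\big]^{-1}$. Averaging the equality in (6) over $p$ therefore gives

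$$\binom{N_i+J-1}{J-1}^{-1}\sum_{|u|=N_i-|l_i|}\frac{W(u)}{W(l_i+u)}=\binom{|l_i|+J-1}{J-1}^{-1}\frac1{W(l_i)}.$$

The left side is the factor contributed by interval $i$ to $\sum_{\{N_{ij}\}}P(M)P(D|M)$. The right side depends only on the labeled examples in that interval. The remaining factors of (1) depend only on $N$ and $I$, which proves the observation.

### 5.2 The two optimization problems

In [2, Sect. 5.2.1], each bound is placed in the middle of its unlabeled area, and both methods are then given the supervised prior. Under this convention, with fitted class counts, the two criteria are functions $F$ and $F^*$ of the partition of $L$, and $F-F^*=\Delta$.

Let $B$ minimize $F$, and let $B^*$, with $I^*$ intervals, minimize $F^*$. Theorem 1 gives

$$F^*(B^*)\le F^*(B)\le F(B)\le F(B^*)\le F^*(B^*)+I^*(J-1)\log(1+4N^l).$$

The best partition for either method is thus optimal for the other, up to this last term.

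## 6 Conclusion

This article has derived the equivalence theorem of Bondu, Boullé and Lemaire from the inequalities

$$-\log P(D|M_{map})^*\le-\log P(D|M_{map})\le N^lH_{M_{map}}(L).$$

The first comes from concatenating words and the second from the multinomial theorem. An elementary estimate of factorials shows that the two ends are close.

The proof uses no formula for the optimal class counts and no rounding argument, so it treats every number of classes at once. It also shows that, for a given number of intervals, the gap between the two costs is at most logarithmic in the number of labeled examples, however many unlabeled examples are added.
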